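# The Complexity of Second-Price Auctions with Contracts and Non-Identical Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Bu et al. (2026), bidders sink a hidden investment in quality before an auction, and the auctioneer rewards the winner according to the realized quality. For the second-price auction, they prove that an equilibrium exists when types are independent. When types are also identically distributed, they solve for the symmetric equilibrium and show that passing the full value of quality to the winner is asymptotically optimal among linear contracts.

We give lower bounds on extending this solution to independent, non-identical types. As in their work, every bidder bids her expected value plus her expected reward. We use only two actions, so that each strategy is a single threshold. Our main result is that computing an $\varepsilon$-equilibrium, for piecewise-constant densities and $\varepsilon$ written in binary, is CLS-complete. This holds for *every* fixed valuation function, pair of quality distributions, and monotone contract in the model whose expected values and rewards are rational. High precision is necessary for this result, because an error that is inverse polynomial relative to the bid scale is achievable in polynomial time. We also show that, when the valuation function is part of the input, it is NP-hard to approximate the best equilibrium revenue of full pass-through with $n$ bidders within a factor of $2^n$.

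## 1 Introduction

Suppose that a platform sells one ad slot in a second-price auction. Before bidding, each advertiser decides whether to pay for a better ad. A better ad is worth more to its owner, and the platform rewards it through a contract, but the money is lost if somebody else wins. Bidding is easy, since an advertiser should bid what winning is worth to her. The only strategic question is how high her type must be before she invests.

Bu et al. (2026) introduced this model and studied it at two levels of generality. For general independent types, they showed that all equilibria consist of threshold strategies, and they obtained existence by maximizing a potential function. For identically distributed types, they went much further. With two actions, the symmetric equilibrium is determined by one increasing function of one variable. This gives a formula for the revenue, from which they deduce that the best linear contract converges to *full pass-through*: the winner receives all of the auctioneer's benefit from quality.

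Advertisers are rarely identical, and Bu et al. note in their conclusion that their way of finding an equilibrium depends on symmetry. One may hope that this dependence can be removed. With two actions there is one item, one investment cost, and one unknown per bidder. The input also has no graph or payoff table in which to hide a hard problem. We ask three questions.

1. Can the existence theorem be turned into an efficient algorithm for non-identical bidders?
2. If not, is there a contract, such as full pass-through, under which it can?
3. Can the auctioneer at least estimate how much revenue full pass-through can generate in equilibrium?

### 1.1 Our Results

All our results concern the second-price auction with two actions, independent types with positive piecewise-constant densities, and the natural bids of Bu et al.

For the first two questions, we show that computing an $\varepsilon$-equilibrium is CLS-complete when $\varepsilon$ is written in binary (Theorem 3.1). Thus, finding the thresholds to high precision is as hard as finding a KKT point of an arbitrary box-constrained quadratic program. The valuation function, the quality distributions, and the monotone contract can be fixed arbitrarily, provided that the expected values and rewards are rational. The reduction chooses only the investment cost and the type distributions, and each density has at most five pieces. In particular, *no fixed monotone contract of this kind removes the difficulty*.

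We complement this with an algorithm whose running time is polynomial in the input size and in the ratio of the bid scale to $\varepsilon$ (Proposition 3.2). By Theorem 3.1, the dependence on this ratio cannot be made polylogarithmic unless every problem in CLS is solvable in polynomial time.

For the third question, we let the valuation function be part of the input. It is then NP-hard to approximate the best equilibrium revenue of full pass-through with $n$ bidders within a factor of $2^n$ (Theorem 4.1). In the hard instances, either some equilibrium has a designated bidder investing with probability at least $0.99$, or in every equilibrium the probability that anyone invests is at most $0.01$.

### 1.2 Related Work

**Investments and entry costs.** The closest work is Bu et al. (2026), from which we take the model, the threshold characterization, and the potential function. Gershkov et al. (2021) study optimal auctions with pre-auction investments, and Andreyanov et al. (2026) study their asymmetric counterparts. Tan and Yilankaya (2006) and Cao et al. (2018) analyze the existence and multiplicity of cutoff equilibria in second-price auctions with participation costs. We know of no earlier computational lower bound for equilibria in these models.

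**Equilibrium computation in auctions.** For first-price auctions, PPAD-hardness is known with subjective priors (Filos-Ratsikas et al., 2021), with a specially designed tie-breaking rule (Chen and Peng, 2023), and with correlated priors (Chen et al., 2026). For second-price auctions, hardness is known with simultaneous sales (Cai and Papadimitriou, 2014) and with pacing or throttling constraints (see Shimizu, 2026). Our instances have one item, an independent common prior, no budgets, and ties with probability zero.

**Continuous local search.** Daskalakis and Papadimitriou (2011) defined CLS, and Fearnley et al. (2022) proved that it equals $\mathrm{PPAD}\cap\mathrm{PLS}$. Its complete problems include mixed equilibria of congestion games (Babichenko and Rubinstein, 2021) and KKT points of quadratic programs (Fearnley et al., 2024). We reduce from the latter problem. From the same paper we borrow the idea of enforcing linear equations by squared penalties and adding the objective with a small weight. Kroer et al. (2026) and Liu et al. (2026) also reduce from quadratic programs, to markets with chores. The obstacle particular to our setting is that the auction dictates the cross terms, so the penalties must be produced by changing only the diagonal of a given matrix.

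### 1.3 Structure of This Paper

Sect. 2 gives the model and the results we cite. Sect. 3 proves the lower bound for computing an equilibrium, and Sect. 4 proves the lower bound for revenue. Sect. 5 lists open problems. The upper bounds are proved in Appendix A.

## 2 Preliminaries

**Bidder.** There are $n$ bidders with independent private types. After learning her type $\theta$, a bidder takes action $1$ at no cost or action $2$ at cost $c_2>0$. In the latter case we say that she *invests*. Action $j$ produces a random quality $q\sim\mathbf s_j$, and the winner's value is $\theta\, v_{\tt q}(q)$. Let $\nu_j=\mathbb E_{\mathbf s_j}[v_{\tt q}(q)]$.

**Assumption 2.1.** Each type has a positive, piecewise-constant density on $[0,B]$, given by its rational breakpoints and values.

**Auction and contract.** The highest bidder wins, pays the second-highest bid, and receives $T(q)$ from a monotone contract $T\ge 0$. The auctioneer's revenue is the price plus $\omega q-T(q)$. *Full pass-through* is the contract $T(q)=\omega q$, under which the revenue equals the price.

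Let $\beta_j=\mathbb E_{\mathbf s_j}[T(q)]$. An *environment* is a rational tuple $(\nu_1,\nu_2,\beta_1,\beta_2)$ with $0<\nu_1<\nu_2$ and $0\le\beta_1\le\beta_2$. These inequalities always hold in the model of Bu et al. Given action $j$, the *natural bid* $\theta\nu_j+\beta_j$ is dominant (their Proposition 3.1). Like them, we assume throughout that bids are natural.

**Scores.** Define
$$\Lambda=\frac{\nu_2}{\nu_1},\qquad \underline y=\frac{\beta_2-\beta_1}{\nu_2-\nu_1},\qquad \overline y=\underline y+B,\qquad c=\frac{c_2}{\nu_1}.$$
The *score* of type $\theta$ is $y=\theta+\underline y$, and $D_i$ denotes the distribution function of bidder $i$'s score. The natural bid under action $j$ equals $\nu_jy+(\beta_1-\nu_1\underline y)$. We subtract the common constant from all bids and measure money in units of $\nu_1$. The game becomes the following: *a bidder with score $y$ either bids $y$, or pays $c$ and bids $\Lambda y$.* We call $\Lambda\overline y$ the *bid scale*.

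### 2.1 Strategy, Utility, and Equilibrium

In every Bayes Nash equilibrium, each bidder $i$ has a threshold $\tau_i\in[\underline y,\overline y]$ above which she invests and below which she does not (Bu et al., Theorem 3.4). We let the threshold type take whichever action is better. Her bid has distribution function
$$F_i(w)=\operatorname{median}\{D_i(w/\Lambda),\ D_i(\tau_i),\ D_i(w)\}.\tag{1}$$
A bidder whose natural bid is $w$ has expected surplus $\int_0^w\prod_{k\ne i}F_k$ before costs. Hence her *gain* from investing is
$$\Gamma_i(y)=\int_y^{\Lambda y}\prod_{k\ne i}F_k(w)\,dw-c.\tag{2}$$
The derivative of $\Gamma_i$ lies in $[0,\Lambda]$, because the integrand is nondecreasing and takes values in $[0,1]$.

**Definition 2.2.** A profile $\tau$ is an *$\varepsilon$-equilibrium* if, for every $i$,
$$\tau_i>\underline y\ \Rightarrow\ \Gamma_i(\tau_i)\le\varepsilon,\qquad\qquad \tau_i<\overline y\ \Rightarrow\ \Gamma_i(\tau_i)\ge-\varepsilon.$$

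Since $\Gamma_i$ is continuous and nondecreasing, this says that no type gains more than $\varepsilon$ by changing her action and her bid. The case $\varepsilon=0$ is interim Bayes Nash equilibrium.

In the coordinates $u_i=D_i(\tau_i)$, the potential of Bu et al. and its derivatives are, by (1),
$$\Phi(u)=\int_0^{\Lambda\overline y}\Big(1-\prod_kF_k(w)\Big)dw-c\sum_k(1-u_k),\qquad \frac{\partial\Phi}{\partial u_i}=-\Gamma_i(\tau_i).\tag{3}$$

Our constructions first use densities that vanish on some intervals. Equations (1) and (2) and Definition 2.2 still apply to them. We then *smooth* the instance by mixing each score distribution with the uniform distribution on $[\underline y,\overline y]$, giving the latter weight $\zeta$. At any fixed profile, this changes each $F_k$ by at most $\zeta$. It therefore changes each gain by at most $\zeta\Lambda\overline y$ per opponent.

### 2.2 Quadratic Programs

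A point $x\in\prod_i[l_i,r_i]$ is a *$\delta$-KKT point* of a function $E$ if, for every $i$, $x_i>l_i$ implies $\partial_iE(x)\le\delta$ and $x_i<r_i$ implies $\partial_iE(x)\ge-\delta$.

**Theorem 2.3** (Fearnley et al., 2024, Theorem 2.1 and its approximate version). *Given a rational symmetric matrix $Q$, a rational vector $h$, and $\varepsilon_0>0$ in binary, it is CLS-complete to find an $\varepsilon_0$-KKT point of*
$$f(z)=\tfrac12z^\top Qz+h^\top z,\qquad z\in[0,1]^N.\tag{4}$$

**On small parameters.** Each reduction chooses a constant number of small parameters in sequence. While a parameter is being chosen, $O(\cdot)$ hides a factor that is computable in polynomial time from the data fixed *before* that parameter. "Small enough" means smaller than a positive rational computable in the same way. Consequently, all parameters have polynomial bit length.

## 3 Equilibrium Computation: CLS-Completeness

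**Theorem 3.1** (Complexity of BNE under SPA). *Fix any environment. Given a rational cost $c_2$, type distributions satisfying Assumption 2.1, and $\varepsilon>0$ in binary, it is CLS-complete to compute an $\varepsilon$-equilibrium. Hardness holds even if every density has at most five pieces.*

Two remarks precede the proof.

**The role of precision.** For identical distributions, bisection on the equation in Theorem 3.6 of Bu et al. takes time polynomial in the input size and $\log(1/\varepsilon)$. Theorem 3.1 rules out this running time for non-identical distributions, unless CLS is solvable in polynomial time. A polynomial dependence on $1/\varepsilon$ is achievable.

**Proposition 3.2.** *Under Assumption 2.1, an $\varepsilon$-equilibrium can be computed in time polynomial in the input size and $\Lambda\overline y/\varepsilon$.*

Proposition 3.2 and membership in CLS are proved in Appendix A.

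**The source of hardness.** When bidder $i$ lowers her threshold slightly, she moves some probability from the bid $\tau_i$ to the bid $\Lambda\tau_i$. By (2), this discourages bidder $k$ through the overlap of $[\tau_i,\Lambda\tau_i]$ and $[\tau_k,\Lambda\tau_k]$. Locally, the auction therefore resembles the following kind of quadratic program.

**Definition 3.3.** An *interval program with ratio $\Lambda$* consists of rationals $0<y_1<\dots<y_n$, a box $\prod_i[l_i,r_i]$ with $l_i<r_i$, and an objective $E(x)=\frac12x^\top Ax+p^\top x$. Writing $I_i=[y_i,\Lambda y_i]$, we require
$$A_{ii}>0,\qquad\qquad A_{ik}=|I_i\cap I_k|\quad\text{for }i\ne k.$$

Sect. 3.1 shows that interval programs simulate all quadratic programs. Sect. 3.2 shows that auctions simulate interval programs.

### 3.1 From Quadratic Programs to Interval Programs

For $N\ge2$, put
$$M=2N,\qquad R=2N(N-1),\qquad n=(R+1)M+1.$$
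Among $x_1,\dots,x_n$, we call $x_2,x_4,\dots,x_{2N}$ the *ports*. They will hold the variables of $f$.

**Lemma 3.4** (Key Simulation Lemma). *Given $f$ as in (4) and rationals $\Lambda>1$, $Y>0$, and $\varepsilon_0\in(0,1)$, one can compute in polynomial time*

- *an interval program $E$ with ratio $\Lambda$, with $y_1=Y$ and $y_n=\Lambda^{R+1}Y$, in which the ports range over $[0,1]$ and the other variables over an interval $[-H,H]$;*
- *a matrix $V$ such that $(Vz)_{2a}=z_a$ for $a\le N$, $(Vz)_1=-z_1/2$, and $\|Vz\|_\infty\le H-1$ for all $z\in[0,1]^N$;*
- *numbers $\eta\in(0,\varepsilon_0/2]$ and $\delta=\eta^2$.*

*For every $x$ in the box, with port values $z$, they satisfy the following.*

*(a) If $(x-Vz)_i\,\partial_iE(x)\le\delta\,|(x-Vz)_i|$ for every non-port $i$, then $\|x-Vz\|_\infty\le\varepsilon_0$.*

*(b) If $|\partial_iE(x)|\le\delta$ for every non-port $i$, then $|\partial_{2a}E(x)-\eta\,\partial_af(z)|\le\eta\varepsilon_0/2$ for every $a\le N$.*

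*(c) If $x$ is a $\delta$-KKT point of $E$, then $\|x-Vz\|_\infty\le\varepsilon_0$ and $z$ is an $\varepsilon_0$-KKT point of $f$.*

*Proof.* We first change the diagonal of the overlap matrix so that its quadratic form becomes a sum of squares. The squares force the variables to carry out a linear computation on $z$. We choose the computation so that the squares of its intermediate values span all quadratic forms. A second, much smaller change of the diagonal then produces $Q$.

**The intervals.** Write each positive index as $i=kM+j$ with $k\ge0$ and $1\le j\le M$, and say that $i$ is in *row* $k$. Set
$$y_i=Y\Lambda^k\Big(1+\frac{(\Lambda-1)(j-1)}{M}\Big),\qquad \ell_k=\frac{Y\Lambda^k(\Lambda-1)}{M}.$$
Then $y_{i+M}=\Lambda y_i$, and $y_{i+1}-y_i=\ell_k$ for $i$ in row $k$.

Let $J_i=x_1+\dots+x_i$, with $J_i=0$ for $i\le0$ and $J_i=J_n$ for $i>n$. Let $J^k=(J_{kM+1},\dots,J_{kM+M})$. For $2\le j\le M$, *gap $j$* of a vector $v\in\mathbb R^M$ is $v_j-v_{j-1}$. Thus, for $k\le R$, gap $j$ of $J^k$ is the single variable $x_{kM+j}$.

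On $(y_i,y_{i+1})$, the function $\sum_{i'\le n}x_{i'}\mathbf 1_{I_{i'}}$ equals $J_i-J_{i-M}$. Integrating its square shows that the matrix $G=(|I_i\cap I_{i'}|)_{i,i'\le n}$ satisfies
$$x^\top Gx=\ell_0\|J^0\|^2+\sum_{k=1}^R\ell_k\|J^k-J^{k-1}\|^2+\ell_{R+1}\|J^R-J_n\mathbf 1\|^2.\tag{5}$$

**The computation.** The *move* $(j,\lambda)$ is the linear map on $\mathbb R^M$ that multiplies gap $j$ by $\lambda$, preserves $v_{j-1}+v_j$, and fixes all other entries. For $a=1,\dots,N-1$ in turn, perform the *sweep*
$$(2a,3),\ (2a+1,3),\ \dots,\ (M-1,3),\ (M-1,\tfrac13),\ \dots,\ (2a+1,\tfrac13),\ (2a,\tfrac13).$$
Each sweep composes to the identity. There are $R$ moves in total, and we denote the $k$-th by $(j_k,\lambda_k)$.

Start from the vector
$$v(z)=\tfrac12(-z_1,z_1,-z_2,z_2,\dots,-z_N,z_N).$$
Its gap $2a$ is $z_a$, and its gap $2a+1$ is $-(z_a+z_{a+1})/2$. The move $(j,3)$ subtracts the old value of gap $j$ from gap $j+1$ and leaves later gaps unchanged. Hence, for $b>a$, just after the move $(2b-1,3)$ of sweep $a$, gap $2b$ is the alternating sum of the initial gaps $2a,\dots,2b$. This sum is
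$$L_{ab}(z)=\tfrac32z_a+2(z_{a+1}+\dots+z_{b-1})+\tfrac32z_b.$$

Put $L_{aa}(z)=z_a$. The form $L_{ab}^2$ contains $z_az_b$ with a nonzero coefficient. Each of its other monomials $z_{a'}z_{b'}$, with $a'\le b'$, has $[a',b']\subsetneq[a,b]$. By triangularity, the forms $L_{ab}^2$ with $a\le b$ are a basis of the quadratic forms in $z$.

**Enforcing the computation through the diagonal.** Let $v,v'\in\mathbb R^M$ have $j$-th gaps $\xi,\xi'$. For $\lambda>0$, expanding both sides gives
$$\begin{aligned}&\|v'-v\|^2+\frac{\lambda-1}{2}\,\xi^2+\frac{\lambda^{-1}-1}{2}\,\xi'^2\\&\qquad=\sum_{j'\ne j-1,j}(v'_{j'}-v_{j'})^2+\frac{(v'_{j-1}+v'_j-v_{j-1}-v_j)^2}{2}+\frac{(\xi'-\lambda\xi)^2}{2\lambda}.\end{aligned}\tag{6}$$
The right side vanishes exactly when the move $(j,\lambda)$ takes $v$ to $v'$. Also,
$$\|v\|^2-\frac12\sum_{a=1}^N(v_{2a}-v_{2a-1})^2=\frac12\sum_{a=1}^N(v_{2a-1}+v_{2a})^2.\tag{7}$$

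Define a symmetric matrix $A^0$, which differs from $G$ only on the diagonal, by
$$\begin{aligned}x^\top A^0x=x^\top Gx&-\frac{\ell_0}2\sum_{a=1}^Nx_{2a}^2-\frac{\ell_{R+1}}2\sum_{a=1}^Nx_{RM+2a}^2\\&+\sum_{k=1}^R\frac{\ell_k}2\Big[(\lambda_k-1)\,x_{(k-1)M+j_k}^2+(\lambda_k^{-1}-1)\,x_{kM+j_k}^2\Big].\end{aligned}$$
Apply (7) to the first and last terms of (5), and (6) to the others. This writes $x^\top A^0x$ as a sum of squares with positive weights. It vanishes exactly when three conditions hold:

- $J^0=v(z)$ for some $z\in\mathbb R^N$;
- the $k$-th move takes $J^{k-1}$ to $J^k$, for every $k\le R$;
- $J^R_{2a-1}+J^R_{2a}=2J_n$ for every $a\le N$.

The second condition gives $J^R=J^0$, so the third reduces to $J_n=0$. Therefore $A^0$ is positive semidefinite, and its kernel is $\{Vz:z\in\mathbb R^N\}$ for a matrix $V$ obtained by running the moves. We have $(Vz)_{2a}=z_a$ and $(Vz)_1=-z_1/2$, and every $L_{ab}(z)$ is a coordinate of $Vz$.

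The diagonal of $A^0$ is positive. Indeed, if $i=kM+j$ with $j\ge2$, then $|I_i|\ge\ell_k+\ell_{k+1}$, while the corrections subtract at most $(\ell_k+\ell_{k+1})/2$. If $j=1$, there is no correction. In both cases $A^0_{ii}\ge\ell_0$.

**The objective.** Since the forms $L_{ab}^2$ are a basis, solving a linear system gives a rational diagonal matrix $\Delta$ with $V^\top\Delta V=Q$. Let $\hat h$ have entry $h_a$ at index $2a$, for $a\le N$, and zeros elsewhere. Put $H=1+\max_i\sum_a|V_{ia}|$ and
$$E(x)=\tfrac12x^\top A^0x+\eta\big(\tfrac12x^\top\Delta x+\hat h^\top x\big).$$
For small enough $\eta$, the diagonal of $A^0+\eta\Delta$ is positive, so $E$ is an interval program.

**Proof of (a)–(c).** Let $A'$ be the principal submatrix of $A^0$ on the non-ports. It is positive definite, because a kernel vector of $A^0$ that vanishes on the ports is zero. Its least eigenvalue is at least $\sigma=\det(A')/\operatorname{tr}(A')^{\,n-N-1}$, which does not depend on $\eta$.

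The vector $e=x-Vz$ vanishes on the ports, and $\nabla E(x)=A^0e+\eta(\Delta x+\hat h)$. Under the hypothesis of (a),
$$\sigma\|e\|_2^2\le e^\top A^0e\le\big(\delta+\eta\|\Delta x+\hat h\|_\infty\big)\|e\|_1.$$
Hence $\|e\|_2=O(\eta)$, which proves (a) for small enough $\eta$.

The hypothesis of (b) implies that of (a). Since $V^\top A^0=0$,
$$V^\top\nabla E(x)=\eta(Qz+h)+\eta V^\top\Delta e=\eta\nabla f(z)+O(\eta^2).$$
Coordinate $a$ of the left side is $\partial_{2a}E(x)+O(\delta)$, because the non-port derivatives are at most $\delta$ in absolute value. This proves (b) for small enough $\eta$.

For (c), each non-port coordinate of $Vz$ is interior to $[-H,H]$, so the KKT conditions imply the hypothesis of (a). By (a), every non-port coordinate of $x$ is also interior, so (b) applies. Combining (b) with the KKT conditions at the ports and with $\delta\le\eta\varepsilon_0/2$ proves (c). ∎

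### 3.2 From Interval Programs to Auctions

Fix an environment, an interval program $E$ with its ratio $\Lambda$ and with $y_1>\underline y$, and a tolerance $\delta>0$. We create one bidder per variable. She has a small probability of a score near $y_i$, and $x_i$ records how much of this probability invests. The spread of these scores produces the diagonal entry $A_{ii}$. All bidders have the same cost, so we also need a device that makes them indifferent at different scores. For this we give them different probabilities of a very high score.

Let $\rho>0$ be a small parameter, and define
$$\hat y=\Lambda y_n,\qquad \overline y=\hat y+2,\qquad \pi_i=\frac{y_i}{\hat y},\qquad \Pi=\prod_{i=1}^n\pi_i,\qquad c=(\Lambda-1)\,\hat y\,\Pi,$$
$$o_i=\sum_{k\ne i}\Big[(r_k-l_k)\,\big|I_i\cap[0,y_k]\big|-l_kA_{ik}\Big],\qquad \psi_i(s)=y_i-\frac{\rho\,(A_{ii}s+p_i-o_i)}{\Lambda-1}.$$
The map $\psi_i$ is a decreasing bijection of $\mathbb R$. Bidder $i$'s *window* is $W_i=\psi_i([l_i,r_i])$. Her score is drawn as follows.

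- With probability $1-\pi_i$, it is *high*, meaning uniform on $[\hat y+1,\hat y+2]$.
- With probability $\pi_i$, it is *ordinary*. An ordinary score is uniform on $W_i$ with probability $\rho(r_i-l_i)$. Otherwise it is *low*, meaning uniform on $[\underline y,\underline y+\rho]$.

Let $\widetilde D_k$ and $\widetilde F_k$ be the distribution functions of bidder $k$'s score and bid, conditional on an ordinary score. For $w\le\hat y+1$ we have $F_k(w)=\pi_k\widetilde F_k(w)$. Thus, whenever $\Lambda y\le\hat y+1$,
$$\Gamma_i(y)=\frac{\Pi}{\pi_i}\,\gamma_i(y),\qquad\text{where}\quad \gamma_i(y)=(\Lambda-1)(y-y_i)-\int_y^{\Lambda y}\Big(1-\prod_{k\ne i}\widetilde F_k(w)\Big)dw.\tag{8}$$
Given a profile $\tau$, let $s_i=\psi_i^{-1}(\tau_i)$, and let $x_i$ be the point of $[l_i,r_i]$ nearest to $s_i$. We call $x$ the point *decoded* from $\tau$.

**Lemma 3.5** (Linearization). *One can compute $C$, independent of $\rho$, such that the following hold for small enough $\rho$. Each $W_i$ lies in $(y_i-C\rho,\,y_i+C\rho)$, and:*

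*(a) At every profile, $\gamma_i(y_i-C\rho)\le-\rho$. If no low score invests, then also $\gamma_i(y_i+C\rho)\ge\rho$.*

*(b) Suppose that $|\tau_k-y_k|\le C\rho$ for all $k$. If $\gamma_i(\tau_i)\ge-2\rho^2$ and $s_i\ge l_i$, then $\partial_iE(x)\le\delta$. If $\gamma_i(\tau_i)\le2\rho^2$ and $s_i\le r_i$, then $\partial_iE(x)\ge-\delta$.*

*Proof.* Take $C$ large enough for the claim about the windows, and at least $1/(\Lambda-1)+2y_n\sum_k(r_k-l_k)$. Take $\rho$ small enough that $y_1-C\rho>\underline y+\rho$, $C\rho\le y_1$, and $\Lambda C\rho\le1$.

The first inequality in (a) holds because the integral in (8) is nonnegative. If no low score invests, then
$$0\le1-\widetilde F_k(w)\le\rho(r_k-l_k)\qquad\text{for }w\ge\underline y+\rho.\tag{9}$$
At $y=y_i+C\rho\le 2y_n$, the integral in (8) is then at most $(\Lambda-1)\,2y_n\,\rho\sum_k(r_k-l_k)$. This gives the second inequality.

Under the assumption of (b), no low score invests. Conditional on an ordinary score, bidder $k$ invests with probability $\rho(x_k-l_k)$. If $w\ge\underline y+\rho$ is more than $\Lambda C\rho$ away from both $y_k$ and $\Lambda y_k$, it follows that
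$$1-\widetilde F_k(w)=\begin{cases}\rho(r_k-l_k),&w<y_k,\\ \rho(x_k-l_k),&y_k<w<\Lambda y_k,\\ 0,&w>\Lambda y_k.\end{cases}$$

We make three changes to the integral in (8) at $y=\tau_i$. We replace $1-\prod_{k\ne i}\widetilde F_k$ by $\sum_{k\ne i}(1-\widetilde F_k)$, replace $[\tau_i,\Lambda\tau_i]$ by $I_i$, and use the displayed values also near $y_k$ and $\Lambda y_k$. By (9), each change costs $O(\rho^2)$. The integral therefore equals
$$\rho\Big(o_i+\sum_{k\ne i}A_{ik}x_k\Big)+O(\rho^2).$$
Since $(\Lambda-1)(\tau_i-y_i)=-\rho(A_{ii}s_i+p_i-o_i)$, we obtain
$$\partial_iE(x)=-\gamma_i(\tau_i)/\rho-A_{ii}(s_i-x_i)+O(\rho).$$
If $s_i\ge l_i$, then $s_i\ge x_i$. If $s_i\le r_i$, then $s_i\le x_i$. As $A_{ii}>0$, both claims in (b) follow for small enough $\rho$. ∎

*Proof of Theorem 3.1 (hardness).* Given $f$ and $\varepsilon_0$, we may assume $N\ge2$ and $\varepsilon_0<1$. Apply Lemma 3.4 with $Y=\underline y+1$, and build the auction above. Put $\varepsilon=\Pi\rho^2/2$, and smooth the auction so that all gains change by at most $\varepsilon$. The resulting densities are positive and have at most five pieces.

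Let $\tau$ be an $\varepsilon$-equilibrium of the smoothed auction. It is a $\Pi\rho^2$-equilibrium of the unsmoothed one. By (8) and Lemma 3.5(a), $\Gamma_i(y_i-C\rho)\le-\Pi\rho$. Since $\Gamma_i$ is nondecreasing, this forces $\tau_i>y_i-C\rho$ for every $i$. In particular, no low score invests. The other half of Lemma 3.5(a) now forces $\tau_i<y_i+C\rho$.

Every threshold is therefore interior, and $|\gamma_i(\tau_i)|\le\rho^2$. By Lemma 3.5(b), the decoded point is a $\delta$-KKT point of $E$. By Lemma 3.4(c), its ports form an $\varepsilon_0$-KKT point of $f$. Theorem 2.3 completes the proof. ∎

## 4 Revenue under Full Pass-Through

The thresholds in Sect. 3 move only within very short intervals. We now show that these small movements can decide whether another bidder almost always invests or almost never does.

**Theorem 4.1** (Inapproximability of Equilibrium Revenue). *Let actions $1$ and $2$ produce qualities $0$ and $1$, let $\omega=1$ and $T(q)=q$, and let $v_{\tt q}(q)=1+\alpha q$. Given positive rationals $\alpha$, $c_2$, $r$, and $n'$ type distributions satisfying Assumption 2.1, it is NP-hard to distinguish the following cases.*

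- *In some Bayes Nash equilibrium, a designated bidder invests with probability at least $0.99$, and the expected revenue is at least $r$.*
- *In every Bayes Nash equilibrium, the probability that anyone invests is at most $0.01$, and the expected revenue is less than $2^{-n'}r$.*

The revenue gap is multiplicative, and $r$ is exponentially small in our instances. The theorem concerns the evaluation of one given contract. It makes no claim about optimizing over contracts.

We first encode independent sets as KKT points. Given a graph on the vertices $2,\dots,N$ and an integer $K\ge1$, define
$$f(z)=-\sum_{a\ge2}z_a+10N\sum_{\{a,b\}\text{ an edge}}z_az_b+\frac{z_1}2\Big(K-\frac12-\sum_{a\ge2}z_a\Big).\tag{10}$$

**Proposition 4.2.** *If $f$ has a $\frac1{20}$-KKT point with $z_1>0$, then the graph has an independent set of size $K$. Conversely, if it has such a set, there is $z^*\in\{0,1\}^N$ with $z^*_1=1$ such that $\partial_af(z^*)\le-\frac14$ when $z_a^*=1$ and $\partial_af(z^*)\ge\frac14$ when $z_a^*=0$.*

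*Proof.* Consider such a KKT point. The condition for $z_1$ gives $\sum_{a\ge2}z_a\ge K-0.6$. If a vertex $a$ has $z_a>0$, its condition gives $10Nz_b\le1.55$ for every neighbor $b$. Hence $U=\{a\ge2:z_a\ge1/(5N)\}$ is independent. Since $\sum_{a\ge2}z_a\le|U|+0.2$, we get $|U|\ge K$.

Conversely, let $z^*_1=1$, and let the other coordinates indicate a maximum independent set. Then $\partial_1f(z^*)\le-\frac14$. The derivative is $-\frac32$ at vertices of the set. Every other vertex has a neighbor in the set, so its derivative is at least $10N-\frac32$. ∎

*Proof of Theorem 4.1.* We add a bidder $0$ to the auction of Sect. 3.2. Her ordinary bids can reach into the window of bidder $1$, but not into any other window. We make her gain from investing so small that any appreciable contact with bidder $1$'s investing types deters her.

**The instance.** Let $R$ and $n$ be as in Sect. 3.1, and put $n'=n+1$ and $\alpha=2^{-n'}/(100n^5)$. In this environment, $\Lambda=1+\alpha$ and $\underline y=1/\alpha$. An actual bid is the normalized bid minus $\underline y$.

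Apply Lemma 3.4 to (10) with $\varepsilon_0=1/20$ and $Y=\Lambda(\underline y+\alpha^2)$. Create bidders $1,\dots,n$ as in Sect. 3.2, with $\rho$ small enough for all the estimates below. The quantities $\Pi$ and $\gamma_i$ continue to involve only these bidders. Define
$$w^*=\psi_1(-\tfrac14),\qquad y^+=w^*/\Lambda,\qquad y^-=y^+-\rho^5,\qquad Z(y)=\int_y^{\Lambda y}\prod_{k=1}^n\widetilde D_k(w)\,dw.$$
We have $y^\pm=\underline y+\alpha^2+O(\rho)$. Thus $y^->\underline y+\rho$, and the integrand of $Z$ is $1-O(\rho)\ge\frac12$ for $w\ge y^-$.

Bidder $0$ is ordinary with probability
$$\pi_0=\frac{Z(y^-)}{(\Lambda-1)\hat y}\in(0,1),$$
in which case her score is uniform on $[y^-,y^+]$. Otherwise her score is high. Change the cost to $c=(\Lambda-1)\hat y\,\pi_0\Pi=\Pi Z(y^-)$.

The ordinary bids of bidder $0$ never exceed $w^*$. For $\Lambda y\le\hat y+1$, the gains are therefore
$$\Gamma_0(y)=\Pi\Big(\int_y^{\Lambda y}\prod_{k=1}^n\widetilde F_k(w)\,dw-Z(y^-)\Big),\tag{11}$$
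$$\Gamma_i(y)=\frac{\pi_0\Pi}{\pi_i}\big(\gamma_i(y)-\chi_i(y)\big)\quad(i\ge1),\qquad\text{where } 0\le\chi_i(y)\le\max\{w^*-y,0\}.\tag{12}$$
Finally, put $\varepsilon=\pi_0\Pi\rho^6$, and smooth with $\zeta\le\rho$ so that all gains change by at most $\varepsilon$. The smoothed auction is our instance, and we write $\Gamma^\zeta_i$ for its gains.

Since $w^*<y_i+C\rho$, equation (12) and Lemma 3.5(a) give, for $i\ge1$,
$$\Gamma_i^\zeta(y_i-C\rho)<0,\qquad\text{and}\qquad \Gamma^\zeta_i(y_i+C\rho)>0\ \text{ if no low score invests}.\tag{13}$$
As before, every equilibrium has $|\tau_i-y_i|<C\rho$ for all $i\ge1$. Note also that $y_i-C\rho>w^*$ for $i\ge2$.

**An equilibrium with $\tau_0<y^+$ yields an independent set.** In such an equilibrium, $\Gamma_0(y^+)\ge-\varepsilon$. We claim that $\tau_1>w^*-\rho^2$.

Suppose not. On $[y^+,w^*]$ we have $\widetilde F_k=\widetilde D_k$ for $k\ge2$, and $\widetilde F_1(w)=\widetilde D_1(\min\{w,\tau_1\})$. The interval $[w^*-\rho^2,w^*]$ lies in $W_1$, where $\widetilde D_1$ has density $(\Lambda-1)/A_{11}$. By (11) and $Z'\le\Lambda$,
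$$\frac{\Gamma_0(y^+)}{\Pi}\le Z(y^+)-Z(y^-)-\frac12\cdot\frac{\Lambda-1}{A_{11}}\cdot\frac{\rho^4}{2}\le\Lambda\rho^5-\frac{(\Lambda-1)\rho^4}{4A_{11}}<-\rho^6.$$
This contradiction proves the claim.

It follows that $\chi_i(\tau_i)\le\rho^2$, and hence $|\gamma_i(\tau_i)|\le2\rho^2$, for every $i\ge1$. By Lemma 3.5(b), the decoded point $x$ is a $\delta$-KKT point of $E$. By Lemma 3.4(c), its ports $z$ form a $\frac1{20}$-KKT point of $f$, and $|x_1+z_1/2|\le\frac1{20}$. The claim also gives $x_1\le-\frac14+O(\rho)\le-\frac15$. Thus $z_1>0$, and Proposition 4.2 supplies an independent set of size $K$.

**An independent set yields an equilibrium in which bidder $0$ invests.** Take $z^*$ from Proposition 4.2. Maximize the potential of the smoothed auction, with $\tau_0$ unrestricted, subject to $|\tau_i-y_i|\le C\rho$ for $i\ge1$ and
$$\tau_1\ge w^*,\qquad \tau_{2a}\le\psi_{2a}(1)\ \text{ if }z_a^*=1,\qquad \tau_{2a}\ge\psi_{2a}(0)\ \text{ if }z_a^*=0.\tag{14}$$
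The feasible set is a product of nondegenerate compact intervals. Let $\tau$ be a maximizer, and let $x$ be its decoded point. The ports of $x$ equal $z^*$.

By (3), $\Gamma^\zeta_i(\tau_i)\le0$ unless $\tau_i$ is the left end of its interval, and $\Gamma^\zeta_i(\tau_i)\ge0$ unless it is the right end. Also, $\chi_i(\tau_i)=0$ for $i\ge1$. These two signs therefore imply $\gamma_i(\tau_i)\le\rho^6$ and $\gamma_i(\tau_i)\ge-\rho^6$, respectively. We show that none of the added constraints is tight.

First, (13) excludes $\tau_i=y_i\pm C\rho$. Hence $\Gamma_i^\zeta(\tau_i)=0$ for every non-port $i\ge1$, except possibly when $i=1$ and $\tau_1=w^*$. In that case $\Gamma_1^\zeta(\tau_1)\ge0$ and $x_1=-\frac14>(Vz^*)_1$.

In all cases, Lemma 3.5(b) shows that a non-port has $\partial_iE(x)\le\delta$ if $x_i>(Vz^*)_i$, and $\partial_iE(x)\ge-\delta$ if $x_i<(Vz^*)_i$. Lemma 3.4(a) now gives $\|x-Vz^*\|_\infty\le\frac1{20}$. So $x_1\le-0.45$, which excludes $\tau_1=w^*$. Moreover, all non-ports are interior, so they satisfy $|\partial_iE(x)|\le\delta$ by Lemma 3.5(b).

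Next, suppose that $z_a^*=1$. Lemma 3.4(b) gives $\partial_{2a}E(x)\le-\eta/4+\eta/40<-\delta$. If $\tau_{2a}=\psi_{2a}(1)$, then $s_{2a}=1$ and $\Gamma^\zeta_{2a}(\tau_{2a})\le0$. Lemma 3.5(b) would then give $\partial_{2a}E(x)\ge-\delta$, a contradiction. The case $z_a^*=0$ is symmetric.

No added constraint is tight, so $\tau$ is an exact equilibrium. Since $\tau_k\ge w^*$ for all $k\ge1$, equation (11) reads $\Gamma_0(y)=\Pi(Z(y)-Z(y^-))$ on $[y^-,y^+]$. On this interval $Z'\ge(\Lambda-1)/2$, so $\Gamma_0(y^-+\rho^5/1000)>\varepsilon$. Hence $\tau_0<y^-+\rho^5/1000$, and bidder $0$ invests with probability at least $0.999(1-\zeta)\ge0.99$.

**Revenue.** The revenue is the second-highest actual bid. In the equilibrium just constructed, bidder $0$ bids at least $1$ whenever she invests. Independently, bidder $n$ is high with probability at least $(1-\zeta)(1-1/\Lambda)\ge\alpha/2$, and then she also bids at least $1$. The expected revenue is thus at least $r:=\alpha/3$.

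Now suppose that there is no independent set of size $K$. Then every equilibrium has $\tau_0\ge y^+$. Call a bidder *exceptional* if her score is high, is drawn from a window $W_i$, or is drawn from the smoothing distribution. Every $\pi_i$, including $\pi_0$, is at least $\Lambda^{-(R+3)}-O(\rho)$. Each bidder is therefore exceptional with probability at most $(R+3)\alpha+O(\rho)\le n\alpha$.

A bidder who is not exceptional almost surely does not invest, and she then bids at most $2\alpha^2$. So the probability that anyone invests is at most $(n+1)n\alpha\le0.01$. Every actual bid is at most
$$\Lambda\overline y-\underline y=\frac{\Lambda^{R+4}-1}{\alpha}+\Lambda^{R+4}\alpha^2+2\Lambda\le3n.$$
The price exceeds $2\alpha^2$ only if two bidders are exceptional. The expected revenue is therefore at most
$$2\alpha^2+\binom{n+1}{2}(n\alpha)^2\cdot3n\le4n^5\alpha^2<2^{-n'}r.$$
Since deciding the existence of an independent set of size $K$ is NP-hard, the theorem follows. ∎

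## 5 Conclusion and Future Work

Identical type distributions reduce the two-action auction of Bu et al. to one equation in one unknown. We have shown that, without this assumption, the equilibrium conditions can encode an arbitrary box-constrained quadratic program in every fixed environment. Computing an equilibrium to high precision is CLS-complete. When the valuation function is part of the input, approximating the best equilibrium revenue of full pass-through is NP-hard.

Three questions remain. First, our instances are tuned to a given contract. An auctioneer who may adjust the reward factor could escape them, and we do not know the complexity of choosing a nearly optimal linear contract. Second, we use the fact that a bidder who does not invest still submits a bid that depends on her type. In the participation-cost model, the corresponding intervals are nested and Lemma 3.4 does not apply, so that model may admit a fast algorithm. Third, our densities are far from regular. It would be useful to know whether a monotone hazard rate restores tractability.

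## References

- P. Andreyanov, I. Krasikov, and A. Suzdaltsev. Reduced forms: Feasibility, extremality, optimality. arXiv:2602.17812, 2026.
- Y. Babichenko and A. Rubinstein. Settling the complexity of Nash equilibrium in congestion games. *STOC*, 2021.
- X. Bu, J. Jin, J. Ke, P. Lu, B. Tao, X. Yan, C. Yang, H. Yang, and Z. Zhu. Auctions with contract design. arXiv:2607.13795, 2026.
- Y. Cai and C. Papadimitriou. Simultaneous Bayesian auctions and computational complexity. *EC*, 2014.
- X. Cao, G. Tan, G. Tian, and O. Yilankaya. Equilibria in second-price auctions with private participation costs. *Economic Theory*, 2018.
- M. Chen, X. Chen, H. Cui, W. Pires, and J. Stockwell. On the complexity of mixed equilibria in first-price auctions with correlated priors. arXiv:2610.07858, 2026.
- X. Chen and B. Peng. Complexity of equilibria in first-price auctions under general tie-breaking rules. *STOC*, 2023.
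- C. Daskalakis and C. Papadimitriou. Continuous local search. *SODA*, 2011.
- K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39(6), 2010.
- J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. *Journal of the ACM*, 70(1), 2022.
- J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. *STOC*, 2024. arXiv:2311.13738.
- A. Filos-Ratsikas, Y. Giannakopoulos, A. Hollender, P. Lazos, and D. Poças. On the complexity of equilibrium computation in first-price auctions. *EC*, 2021.
- A. Gershkov, B. Moldovanu, P. Strack, and M. Zhang. A theory of auctions with endogenous valuations. *Journal of Political Economy*, 129(4), 2021.
- C. Kroer, R. Mehta, and T. Nan. The complexity of computing a competitive equilibrium in Fisher markets with chores. arXiv:2611.11556, 2026.
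- Q. Liu, S. Ma, Y. Tao, M. Yang, and W. Zheng. Competitive equilibrium for linear chores is CLS-complete. arXiv:2611.06589, 2026.
- N. Shimizu. FIXP-completeness in second-price auctions. arXiv:2611.00543, 2026.
- G. Tan and O. Yilankaya. Equilibria in second price auctions with participation costs. *Journal of Economic Theory*, 130(1), 2006.

## Appendix A: Omitted Details in Sect. 3

### A.1 Membership in CLS

Let $g_i(u)=\Gamma_i(\tau_i)$, where $\tau_k=D_k^{-1}(u_k)$ for all $k$. Each $F_k$ is piecewise linear. Hence $\Phi$ and $g$ can be evaluated exactly at rational points in polynomial time, by integrating piecewise polynomials.

Let $d_{\min}$ be the least value of any density. By (1), each $F_k(w)$ is $1$-Lipschitz in $u_k$. Also, $\tau_i$ is $(1/d_{\min})$-Lipschitz in $u_i$. Thus $g$ is $L$-Lipschitz in the maximum norm, with $L=\Lambda(n\overline y+1/d_{\min})$.

**Membership in PLS.** Restrict $u$ to the grid of mesh $1/m$ in $[0,1]^n$, where $m=\lceil L/\varepsilon\rceil$. Suppose that $u_i>0$ and $g_i(u)>\varepsilon$. By (3), lowering $u_i$ by $1/m$ raises $\Phi$ by at least
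$$\int_0^{1/m}(\varepsilon-Ls)\,ds\ge\frac{\varepsilon}{2m}.$$
The other violation of Definition 2.2 is symmetric. So every local maximum of the integer objective $\lfloor2m\Phi/\varepsilon\rfloor$, under single-coordinate grid steps, is an $\varepsilon$-equilibrium.

**Membership in PPAD.** Let $P(u)$ be the coordinatewise projection of $u-g(u)$ onto $[0,1]^n$. We use the following result of Etessami and Yannakakis (2010). For self-maps of the cube that are computable in polynomial time and have a Lipschitz constant of polynomial bit length, finding a point that moves by at most a given tolerance, written in binary, is in PPAD.

Take $u$ with $\|P(u)-u\|_\infty\le\varepsilon/(L+1)$, and let $u'=P(u)$. If $u'_i>0$, then $g_i(u)\le u_i-u_i'\le\varepsilon/(L+1)$, and so $g_i(u')\le\varepsilon$. Symmetrically, $u_i'<1$ implies $g_i(u')\ge-\varepsilon$. Hence $u'$ is an $\varepsilon$-equilibrium.

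Membership in CLS follows from $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ (Fearnley et al., 2022). ∎

### A.2 Proof of Proposition 3.2

If $c>\Lambda\overline y$, it is an equilibrium for nobody to invest. Otherwise, the range of $\Phi$ has length at most $(n+1)\Lambda\overline y$. Keep the thresholds on a grid of mesh at most $\varepsilon/(4\Lambda)$ that includes $\underline y$ and $\overline y$, and start from any grid profile.

Given $\tau$, define a *correction* $\tau_i'$ for each bidder as follows.

- If $\Gamma_i(\tau_i)>\varepsilon/2$, move down the grid until the gain is at most $\varepsilon/2$ or $\underline y$ is reached.
- If $\Gamma_i(\tau_i)<-\varepsilon/2$, move up the grid until the gain is at least $-\varepsilon/2$ or $\overline y$ is reached.
- Otherwise, do not move.

Against $\tau_{-i}$, the correction satisfies Definition 2.2 with tolerance $\varepsilon/2$. Since $\Gamma_i$ is $\Lambda$-Lipschitz, every type whose action changes gains at least $\varepsilon/4$.

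While some bidder has $|D_i(\tau_i')-D_i(\tau_i)|>\varepsilon/(2n\Lambda\overline y)$, apply her correction and recompute all corrections. By (3), each such step raises $\Phi$ by at least $\varepsilon^2/(8n\Lambda\overline y)$. There are therefore at most $8n(n+1)(\Lambda\overline y/\varepsilon)^2$ steps.

When no such bidder remains, apply all corrections simultaneously. By (1) and (2), this changes each gain function by at most $\varepsilon/2$. The resulting profile is an $\varepsilon$-equilibrium. ∎
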